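# Online LQR Without Noise Injection: The Exact Price in Controller Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic algorithms for the online linear quadratic regulator (LQR), such as the recent IR-LQR, explore without injecting noise. They hold a static feedback gain fixed and replace it from time to time. We determine how many replacements this requires. Consider $d_x$ states, $d_u$ inputs and Gaussian process noise, and let $\nu=1+\lceil d_u/d_x\rceil$. For every such learner and almost every system, keeping the regret $O(\sqrt T\log^aT)$ at all times, where $a>0$, almost surely requires
$$(\nu-o(1))\,\frac{\log T}{4a\log\log T}$$
updates by time $T$. For regret $O(T^\alpha)$ with $1/2<\alpha<1$, the count is $(\nu-o(1))\log\log T/\log\frac{\alpha}{1-\alpha}$. Given a sufficiently accurate initial estimate, a simple algorithm attains both counts. With noise injection, the same statements hold with $\nu=1$. The $O(\log T)$ update bound of IR-LQR can therefore be improved by a factor of order $\log\log T$, and no further. If the horizon is known and the initial estimate is accurate, $\nu+1$ controllers suffice for regret $O(\sqrt T)$, while $\nu$ controllers force linear regret in the worst case.

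## I. Introduction

A reinforcement learning agent is judged by the cost it accumulates, but also by how often it changes its policy. In control applications, each new policy has to be synthesized, checked and deployed.

Online LQR is a setting in which this tradeoff can be studied exactly. Bartos et al. [1] recently proposed IR-LQR, which subtracts an intrinsic reward from the stage cost and achieves regret $\tilde O(\sqrt T)$. It does not use the horizon, injects no noise, and updates its gain $O(\log T)$ times. In their experiments, it updates about as often as a method that does inject noise. We ask how far the number of updates can be reduced, and whether avoiding noise injection has a cost.

Both questions are answered by one inequality between the regrets at two times $S\ll T$. Informally,
$$\text{fewer than }\nu\text{ updates between }S\text{ and }T\quad\Longrightarrow\quad \mathcal R_S\cdot\mathcal R_T\gtrsim T .$$

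### A. Related Work

*a) Learning the LQR.* The optimistic methods in [1]–[4] update when the determinant of the empirical covariance doubles. Certainty equivalence with injected noise [6], [7] uses epochs of doubling length. Both approaches make $O(\log T)$ updates and attain the $\sqrt T$ rate, which is optimal [7], [8]. Faster rates for structured or degenerate problems are studied in [9], [10], and limits on the number of communicated bits in [11]. We know of no earlier lower bound on the number of controller updates. Our proof uses an idea from [7]: perturbations that preserve the optimal closed loop are hard to detect, yet they change the optimal gain.

*b) Closed-Loop Identifiability.* Söderström, Ljung and Gustavsson [12] showed that switching among linear regulators can replace external excitation. The number $\nu$ is their count of regulators. Polderman [13] and van Waarde et al. [14] showed, in different senses, that finding the LQR gain essentially requires identifying the system. These results do not address regret. We show that low regret forces the learner to pay for $\nu$ controllers again on each of a sequence of time scales, and we compute those scales.

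*c) Learning with Limited Adaptivity.* Batch and switching constraints are well studied for bandits [15]–[17]. The closest analogue is [16], where each round of adaptivity costs about one switch per arm. In that problem the arms are fixed. Here a controller reveals a subspace chosen from a continuum, so the unexplored direction is random and depends on the data. The alternation of exploration and exploitation in our algorithm is standard; see, e.g., [18].

### B. Contribution

We consider learners that apply static linear feedback between updates and may inject symmetric noise through $q$ input directions. Gains and update times may be random and may depend arbitrarily on the data. We prove the following.

- For almost every system, we give an almost sure lower bound on the number of updates needed for regret $O(\sqrt T\log^aT)$ or $O(T^\alpha)$ at all times.
- Under an accurate initial estimate, as in [1], an algorithm matches this bound, including the leading constant. The constant is proportional to $\lceil(d_x+d_u)/(d_x+q)\rceil$.
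- For a known horizon, under the same assumption, we find the exact number of controllers at which the worst-case regret drops from linear to $O(\sqrt T)$.
- We give a family of systems on which every noise-free learner with doubling epochs loses a factor exponential in $d_u$.

Controllers with internal memory and nonlinear controllers are outside this class.

**Outline:** Section II defines the learners, and Section III presents the algorithm. Section IV states the main results, Section V gives two examples, and Section VI concludes. All proofs are in the Appendix.

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_H^2=v^\top Hv$. We set $d=d_x+d_u$ and $z_t=(x_t,u_t)\in\mathbb R^d$, and split $\zeta\in\mathbb R^d$ as $(\zeta_x,\zeta_u)$. The constants $c,C>0$ may change from line to line.

## II. Problem Formulation

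The system is
$$x_{t+1}=A_\star x_t+B_\star u_t+w_t,\qquad x_0=0,$$
with independent $w_t\sim\mathcal N(0,I)$ and unknown $\Theta_\star=[A_\star\ B_\star]$. The stage cost is $\ell(x,u)=x^\top Qx+u^\top Ru$ with $Q,R\succeq I$. The setting of [1] reduces to this one by scaling.

For stabilizable $\Theta=[A\ B]$, let $P(\Theta)$ be the Riccati solution, $K(\Theta)$ the optimal gain, and $L(\Theta)=A+BK(\Theta)$. These maps are smooth on the open set of stabilizable pairs. A stabilizing gain $K$, with closed loop $L$, is optimal if and only if
$$RK+B^\top PL=0,\quad\text{where}\quad P=Q+K^\top RK+L^\top PL. \tag{1}$$
With $K_\star=K(\Theta_\star)$, $P_\star=P(\Theta_\star)$ and $J_\star=\operatorname{tr}P_\star$, the regret is
$$\mathcal R_T=\sum_{t<T}\ell(x_t,u_t)-TJ_\star .$$

Let $\mathcal F_t$ be generated by $x_0,\dots,x_t$, the learner's random seed, and its probing signals before time $t$.

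**Definition II.1.** Let $0\le q\le d_u$. A *learner with $q$ probing channels* chooses stopping times $0=\tau_0<\tau_1<\cdots$, called updates. At time $\tau_m$ it chooses a *controller* $(K_m,G_m)$, with $G_m\in\mathbb R^{d_u\times q}$, and applies
$$u_t=K_mx_t+G_m\eta_t,\qquad \tau_m\le t<\tau_{m+1}.$$
The probing signal $\eta_t$ is drawn from a symmetric distribution that may depend on $\mathcal F_t$. We write $M_T$ for the number of updates in $[0,T)$.

Changing the size of the probing signal does not count as an update. IR-LQR and the Thompson sampling method of [5] have $q=0$, while the method of [7] has $q=d_u$. Define
$$\nu=\left\lceil\frac{d_x+d_u}{d_x+q}\right\rceil .$$
Thus $\nu=1+\lceil d_u/d_x\rceil$ for $q=0$, and $\nu=1$ for $q=d_u$.

We consider two families of regret targets $f$, each with a counting function $N_f$:
$$
\begin{aligned}
f(T)&=\sqrt T\,(\log T)^a,& a&>0,& N_f(T)&=\frac{\log T}{4a\log\log T};\\
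f(T)&=T^\alpha,& \tfrac12&<\alpha<1,& N_f(T)&=\frac{\log\log T}{\log\frac{\alpha}{1-\alpha}}.
\end{aligned}\tag{2}
$$
By $\mathcal R_T=O(f(T))$ we mean $\limsup_T\mathcal R_T/f(T)<\infty$.

As in [1], the learner is given a ball $\mathcal C_0=\{\Theta:\|\Theta-\hat\Theta_0\|_F\le1/\lambda\}$. Only the upper bounds use the following assumption.

**Assumption II.1.** The ball $\mathcal C_0$ contains $\Theta_\star$, and all its elements are stabilizable. There are $\rho>0$, $\theta\in(0,1)$ and a norm $|\cdot|$ such that $|(A+BK)x|\le\theta|x|$ for all $x$, whenever $[A\ B]\in\mathcal C_0$ and $\|K-K(\Theta')\|\le\rho$ for some $\Theta'\in\mathcal C_0$.

If $\hat\Theta_0$ is stabilizable, the conditions on the ball hold for all large $\lambda$. This follows by continuity, with $|x|=\|P(\hat\Theta_0)^{1/2}x\|$. The same kind of common Lyapunov function underlies [1, Lemma III.2].

## III. Proposed Method

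The method alternates between running a certainty equivalent gain and performing a short experiment around it.

### A. Parameter Estimation

Since $q+(\nu-1)(d_x+q)\ge d_u$, we can pad $I_{d_u}$ with zero columns and partition it as
$$[\,G_0\ \ D_1\ \ G_1\ \cdots\ D_{\nu-1}\ \ G_{\nu-1}\,],$$
where each $D_j$ has $d_x$ columns and each $G_j$ has $q$ columns. Set $D_0=0$. Then $\|D_j\|\le1$ and
$$\sum_{j<\nu}(D_jD_j^\top+G_jG_j^\top)=I. \tag{3}$$

An *experiment of size $n$ around $K$* has $\nu$ stages, indexed by $j=0,\dots,\nu-1$. Stage $j$ applies, for $n$ steps,
$$u_t=(K+\rho D_j)x_t+G_j\eta_t,\qquad \eta_t\sim\mathcal N(0,I_q).$$
Let $\mathcal I$ be the set of these $\nu n$ time steps. The experiment returns the Frobenius projection $\hat\Theta$ onto $\mathcal C_0$ of the least squares estimate
$$\Big(\sum_{t\in\mathcal I}x_{t+1}z_t^\top\Big)\Big(\sum_{t\in\mathcal I}z_tz_t^\top\Big)^\dagger .$$

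**Lemma III.1.** Let Assumption II.1 hold. Suppose that an experiment of size $n$ around $K(\Theta')$, with $\Theta'\in\mathcal C_0$ chosen from earlier data, starts at a deterministic time. Suppose also that all earlier inputs came from such experiments or from feedback $K(\Theta'')x_t$ with $\Theta''\in\mathcal C_0$. Then for $y\ge1$, with probability at least $1-C(n^{-1}+e^{-y})$,
$$\sum_{t\in\mathcal I}\|z_t\|^2\le Cn,\qquad \|K(\hat\Theta)-K_\star\|^2\le Cy/n .$$
The constant $C$ does not depend on $n$, $y$, $\Theta_\star$ or the starting time.

### B. Update Schedule

An experiment at time $S$ can afford size $f(S)$. The resulting gain loses about $1/f(S)$ per step, so it can be kept until $T/f(S)\approx f(T)$. Accordingly, for a real $p$ and a large integer $t_1$, define the *$p$-grid*
$$t_{k+1}=\min\Big\{t\in\mathbb N:\ t>t_k,\ \ \frac{t}{f(t)}\ge f(t_k)(\log\log t_k)^p\Big\}. \tag{4}$$

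**Lemma III.2.** Fix $f$ as in (2), $p\in\mathbb R$ and $b>1$. If $t_1$ is large enough, then for all $k\ge1$ we have $t_{k+1}\ge bt_k$, and the inequality in (4) is tight within a factor of two at $t=t_{k+1}$. Moreover, $\#\{k:t_k\le T\}\sim N_f(T)$.

### C. Algorithm and Discussion

Use the $p$-grid with $p=-1$, and put $t_0=0$ and $n_k=\lceil f(t_{k+1})\rceil$. Choose $t_1$ so large that $t_{k+1}\ge4t_k$ and $\nu n_k\le t_{k+1}/2$ for all $k\ge0$.

> **Algorithm 1.** For $k=0,1,2,\dots$:
> 1. At time $t_k$, install the controller $(K(\hat\Theta_k),G_0)$.
> 2. Run it with $\eta_t=0$ until time $t_{k+1}-\nu n_k$.
> 3. Perform an experiment of size $n_k$ around $K(\hat\Theta_k)$, and call its output $\hat\Theta_{k+1}$.

Stage $0$ uses the controller that is already installed. Each cycle therefore takes $\nu$ updates and one Riccati solve. For $q=0$, the algorithm is deterministic and injects no noise. Unlike IR-LQR, it is not optimistic.

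## IV. Regret Analysis

We begin with the inequality from the introduction. Call a closed Frobenius ball $\mathcal C$ of stabilizable parameters *$\kappa$-regular* if $\|R\|\le\kappa$ and there is a unit vector $b$ such that, throughout $\mathcal C$,
$$\|\Theta\|\le\kappa,\qquad\|P(\Theta)\|\le\kappa,\qquad\|b^\top P(\Theta)L(\Theta)\|\ge1/\kappa .$$
By (1), $L=0$ implies $K=0$ and hence $A=0$. Every stabilizable pair with $A\ne0$ is therefore the center of a regular ball.

If $\mathcal C$ has radius $1/\lambda$, consider the Gaussian prior centered at its center, with independent entries of variance $1/\lambda_0$, where $\lambda_0=2d^2\lambda^2$. Let $\pi$ be this prior conditioned on $\mathcal C$.

**Proposition IV.1.** Let $\mathcal C$ be $\kappa$-regular and $\Theta_\star\sim\pi$. Let $S\ge1$ and $T\ge4\nu S$ be integers, $F_1\ge\max\{1,\lambda^2\}$ and $F_2>0$. For every learner with $q$ probing channels,
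$$
\begin{aligned}
&\mathbb P\big[\mathcal R_{4\nu S}\le F_1,\ \ \mathcal R_{2T}\le F_2,\ \text{ fewer than }\nu\text{ updates in }(S,T)\big]\\
&\qquad\le Cd^4\left(\sqrt{\frac{F_1F_2}{T}}+\frac{S}{F_1^2}+\frac{T}{F_2^2}+\frac{F_1}{S}\right),
\end{aligned}
$$
where $C$ depends only on $\kappa$.

The reason is that any $\nu-1$ controllers leave some direction of the state–input space unvisited. If one of them runs for long, it must be nearly optimal. The unvisited direction is then one in which earlier data were paid for by regret, so the information about it is of order at most $F_1$. The next long epoch loses about $1/F_1$ per step.

**Theorem IV.1 (lower bound).** Let $f$ be as in (2), and fix any learner with $q$ probing channels. For Lebesgue-almost every $\Theta_\star$, almost surely,
$$\mathcal R_T=O(f(T))\quad\Longrightarrow\quad\liminf_{T\to\infty}\frac{M_T}{N_f(T)}\ge\nu .$$

The theorem makes no assumption about the learner's performance on other systems. An exceptional set is unavoidable, because a learner can simply guess $K_\star$.

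There is also a version for guarantees that hold at each horizon separately. If $\sup_{\Theta_\star\in\mathcal C_0}\mathbb P[\mathcal R_T>Cf(T)]\le\delta$ for all large $T$, then
$$\sup_{\Theta_\star\in\mathcal C_0}\mathbb E M_T\ge(1-2\delta-o(1))\,\nu N_f(T). \tag{5}$$

**Theorem IV.2 (matching upper bound).** Let $f$ be as in (2), and let Assumption II.1 hold. Algorithm 1 satisfies $M_T\sim\nu N_f(T)$ and, for every $\Theta_\star\in\mathcal C_0$, $\mathcal R_T=O(f(T))$ almost surely.

Consequently, for almost every system, no change to the bonus, estimator or update trigger of IR-LQR can give $o(\log T/\log\log T)$ updates while keeping the regret $\tilde O(\sqrt T)$ at all times.

Knowing the horizon changes the picture.

**Theorem IV.3 (known horizon).** Fix $\mathcal C_0$, $q$ and $\delta\in(0,1)$. There are $c,C,T_0>0$ such that the following hold for all $T\ge T_0$.

1. Every learner that always has $M_T\le\nu$ satisfies $\mathbb P[\mathcal R_T\ge cT]\ge1-\delta$ for some $\Theta_\star\in\mathcal C_0$.
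2. Under Assumption II.1, there is a learner with $M_T=\nu+1$ that satisfies $\mathbb P[\mathcal R_T\le C\sqrt T]\ge1-\delta$ for every $\Theta_\star\in\mathcal C_0$.

There are thus no intermediate regret exponents, in contrast with switching-constrained bandits [16]. Part 1 needs more than a dimension count, since a learner might try to leave unexplored a direction that does not affect the optimal gain. Lemma A.4 shows that no such direction exists. Table I summarizes the results.

**TABLE I: Optimal number of updates under Assumption II.1 (leading terms in the last two rows).**

| Regret target | Noise injection ($q=d_u$) | No noise injection ($q=0$) |
|---|---|---|
| $\sqrt T$, known $T$ | $2$ | $2+\lceil d_u/d_x\rceil$ |
| $\sqrt T\log^aT$, all $T$ | $\frac{\log T}{4a\log\log T}$ | $(1+\lceil d_u/d_x\rceil)\frac{\log T}{4a\log\log T}$ |
| $T^\alpha$, all $T$ | $\frac{\log\log T}{\log(\alpha/(1-\alpha))}$ | $(1+\lceil d_u/d_x\rceil)\frac{\log\log T}{\log(\alpha/(1-\alpha))}$ |

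## V. Examples

*A common update budget.* Allow $M_T\sim\log_2\log T$, which corresponds to one update each time the elapsed time is squared. By Theorems IV.1 and IV.2, the best regret exponent on almost every system in a ball satisfying Assumption II.1 is $2^\nu/(1+2^\nu)$. For $d_u\le d_x$, this is $2/3$ with noise injection and $4/5$ without it.

*Doubling epochs.* Let $d_x=1$, $Q=1$, $R=I$, $\hat A_0=1/2$, $\hat B_0=[1\ 0\ \cdots\ 0]$ and $\lambda=10$. Every system in $\mathcal C_0$ is open-loop stable. With injected noise and doubling epochs, the algorithm of [7] has regret $\tilde O(d\sqrt T)$, plus terms polynomial in $d$ and $\log T$. Without noise, doubling epochs are exponentially worse.

**Corollary V.1.** In this example, let $d=d_u+1$ exceed an absolute constant. Consider any learner with $q=0$ and $\tau_{m+1}\ge2\tau_m$ for all $m$. For every integer $S\ge2^d$, there are $\Theta_\star\in\mathcal C_0$ and $T\in\{4dS,\,2^dS\}$ such that
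$$\mathbb P\big[\mathcal R_T>d^{-5}2^{d/4}\sqrt T\big]\ge1/4 .$$

In particular, the determinant criterion of IR-LQR cannot be replaced by time doubling without an exponential loss in the dimension.

## VI. Conclusion

We determined the optimal number of controller updates in online LQR with static feedback, including its leading constant, for the regret targets in (2). The lower bound holds for almost every system, and the upper bound uses an accurate initial estimate. Avoiding noise injection multiplies the leading term by exactly $1+\lceil d_u/d_x\rceil$. Whether an optimistic rule such as that of IR-LQR can attain the optimal constant remains open.

## Appendix

Let $\mathcal F_t^+=\sigma(\mathcal F_t,\eta_t)$ and $H=R+B_\star^\top P_\star B_\star\succeq I$. Define
$$v_t=u_t-K_\star x_t,\qquad \xi_t=2w_t^\top P_\star\Theta_\star z_t+w_t^\top P_\star w_t-J_\star .$$
Summing the Bellman identity $\ell(x_t,u_t)+\|\Theta_\star z_t\|_{P_\star}^2=\|x_t\|_{P_\star}^2+\|v_t\|_H^2$ gives
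$$\mathcal R_T=\sum_{t<T}\|v_t\|_H^2+\sum_{t<T}\xi_t-\|x_T\|_{P_\star}^2 . \tag{6}$$
Given $\Theta_\star$ and $\mathcal F_t^+$, the variable $\xi_t$ has mean zero and variance $4\|P_\star\Theta_\star z_t\|^2+2\operatorname{tr}P_\star^2$.

For $\mathcal F_t^+$-measurable vectors $\gamma_t$ and $s,y>0$, the exponential supermartingale inequality gives
$$\mathbb P\Big[\exists N:\ \sum_{t<N}\gamma_t^\top w_t\ge\sqrt{2sy},\ \ \sum_{t<N}\|\gamma_t\|^2\le s\Big]\le e^{-y}. \tag{7}$$

### A. Proof of Lemma III.1

Assumption II.1 yields $|x_{t+1}|^2\le\theta|x_t|^2+C(\|w_t\|^2+\|\eta_t\|^2)$. Hence $\sup_t\mathbb E\|z_t\|^2\le C$. For any time interval $\mathcal I$ starting at $t'$, it also gives
$$\sum_{t\in\mathcal I}\|z_t\|^2\le C\|x_{t'}\|^2+C\sum_{t\in\mathcal I}(\|w_t\|^2+\|\eta_t\|^2). \tag{8}$$
Apply Markov's inequality to the first term on the right and Chebyshev's to the second. This gives $\sum_{\mathcal I}\|z_t\|^2\le Cn$, except with probability $C/n$.

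Let $K=K(\Theta')$. During stage $j$,
$$z_t=\Gamma_j\begin{bmatrix}x_t\\ \eta_t\end{bmatrix},\qquad \Gamma_j=\begin{bmatrix}I&0\\K+\rho D_j&G_j\end{bmatrix}.$$
For $t\ge1$, write $(x_t,\eta_t)=\mu_t+g_t$, where $\mu_t=(\Theta_\star z_{t-1},0)$ and $g_t=(w_{t-1},\eta_t)$. The vector $g_t$ is standard Gaussian and independent of $\mathcal F_{t-1}^+$. Moreover,
$$(\mu_t+g_t)(\mu_t+g_t)^\top\succeq I+\big[g_tg_t^\top-I+g_t\mu_t^\top+\mu_tg_t^\top\big].$$
The brackets are martingale differences with bounded second moments. By Chebyshev's inequality, except with probability $C/n$,
$$\sum_{t\in\mathcal I}z_tz_t^\top\succeq\frac n2\sum_j\Gamma_j\Gamma_j^\top .$$

For $\zeta\in\mathbb R^d$, put $\phi=\zeta_x+K^\top\zeta_u$ and
$$s=\sum_j\|\Gamma_j^\top\zeta\|^2=\sum_j\big(\|\phi+\rho D_j^\top\zeta_u\|^2+\|G_j^\top\zeta_u\|^2\big).$$
The term $j=0$ gives $\|\phi\|^2\le s$, so $\rho^2\|D_j^\top\zeta_u\|^2\le4s$ for all $j$. By (3), $\|\zeta_u\|^2\le Cs$, and therefore $\|\zeta\|^2\le Cs$. Thus $\sum_{\mathcal I}z_tz_t^\top\succeq cnI$.

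Applying (7) to each entry and each sign gives $\|\sum_{\mathcal I}w_tz_t^\top\|_F^2\le Cny$, except with additional probability $Ce^{-y}$. The least squares error is then at most $C\sqrt{y/n}$. Projection does not increase it, and $K(\cdot)$ is Lipschitz on $\mathcal C_0$. ∎

### B. Proof of Lemma III.2

The function $h(t)=t/f(t)$ is eventually increasing, and $h(t+1)/h(t)\to1$. The threshold in (4) exceeds $h(t_k)$ by the factor $f(t_k)^2(\log\log t_k)^p/t_k$, which tends to infinity with $t_k$. This proves the first two claims.

For $f(T)=\sqrt T\log^aT$, inverting $h$ gives
$$t_{k+1}\asymp t_k(\log t_k)^{4a}(\log\log t_k)^{2p}.$$
Hence $\log t_{k+1}-\log t_k\sim4a\log\log t_k$, so $N_f(t_{k+1})-N_f(t_k)\to1$.

For $f(T)=T^\alpha$, we have $\log t_{k+1}/\log t_k\to\alpha/(1-\alpha)$, which gives the same limit. In both cases $N_f(t_k)\sim k$, and $N_f$ is eventually increasing. The last claim follows. ∎

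### C. Auxiliary results for the lower bounds

In this subsection and the next, $\mathcal C$ is $\kappa$-regular and constants depend only on $\kappa$. The first lemma shows that small regret limits the deviation from the optimal policy.

**Lemma A.1.** Fix $\Theta_\star\in\mathcal C$ and $0<F\le T$. Outside an event of probability $Cd^2T/F^2$, the inequality $\mathcal R_T\le F$ implies
$$\sum_{t<T}\|z_t\|^2\le CdT,\qquad\sum_{t\le T/2}\|v_t\|^2\le CF .$$

*Proof.* We may assume $F\ge d\sqrt T$ and $T\ge7$, since otherwise the probability bound exceeds one. Suppose that $\mathcal R_T\le F$. The first conclusion follows from $Q,R\succeq I$ and $J_\star\le\kappa d$.

The conditional variances of $\xi_0,\dots,\xi_{T-1}$ then sum to at most $CdT$. Stop the martingale $\sum\xi_t$ before this bound is exceeded, and apply Kolmogorov's maximal inequality. Outside an event of probability $CdT/F^2$, all its partial sums up to time $T$ have absolute value at most $F$.

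Among the last $\lceil\sqrt T\rceil$ times before $T$, some $\tau$ satisfies $\|x_\tau\|^2\le Cd\sqrt T$. We have $\tau>T/2$. Since stage costs are nonnegative, $\mathcal R_\tau\le F+(T-\tau)J_\star$. Identity (6) at time $\tau$ now gives
$$\sum_{t<\tau}\|v_t\|^2\le2F+Cd\sqrt T\le CF. \qquad\blacksquare$$

The second lemma shows that a long epoch with an inaccurate gain is expensive.

**Lemma A.2.** Fix a stabilizable $\Theta_\star$, a bounded stopping time $\sigma$ and an integer $n\ge1$. Let $K$ be the gain in use at time $\sigma$. Outside an event of probability $25/n$, if there is no update in $(\sigma,\sigma+n]$, then
$$\sum_{t=\sigma+1}^{\sigma+n}\|v_t\|^2\ge\frac n{20}\|K-K_\star\|^2 .$$

*Proof.* Let $D=K-K_\star$, and let $e$ be a top right singular vector of $D$. For $t>\sigma$, let $I_t$ indicate that both of the following hold:

- $|e^\top x_t|\ge1/2$;
- the probing term actually injected at time $t$ has nonnegative inner product with $Dx_t$.

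Given $\mathcal F_{t-1}^+$, the variable $e^\top x_t$ is Gaussian with variance one, so the first condition has probability at least $0.6$. Given $\mathcal F_t$, the second has probability at least $1/2$ by symmetry. Thus $\mathbb E[I_t\mid\mathcal F_{t-1}^+]\ge0.3$.

By Chebyshev's inequality for martingales, $\sum_{t=\sigma+1}^{\sigma+n}I_t\ge n/5$, except with probability $25/n$. If no update has occurred and $I_t=1$, then $\|v_t\|\ge\|Dx_t\|\ge\|D\|/2$. ∎

The third lemma shows that perturbations which nearly preserve the optimal closed loop must change the optimal gain.

**Lemma A.3.** There are $c_0,C>0$ with the following property. Suppose that $\Theta_1,\Theta_2\in\mathcal C$ satisfy $\Theta_2-\Theta_1=g\,b\zeta^\top$, where $g\in\mathbb R$, $\|\zeta\|=1$ and $\|\zeta_x+K(\Theta_2)^\top\zeta_u\|\le c_0$. Then
$$|g|\le C\|K(\Theta_2)-K(\Theta_1)\| .$$

*Proof.* Write $K_i,P_i,L_i$ for the quantities associated with $\Theta_i$, and let $\epsilon=\|K_2-K_1\|$. By (1), $\|K_i\|,\|L_i\|\le\sqrt\kappa$. Also,
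$$L_2-L_1=g\,b(\zeta_x+K_2^\top\zeta_u)^\top+B_1(K_2-K_1),$$
so $\|L_2-L_1\|\le c_0|g|+\kappa\epsilon$.

The difference $X=P_2-P_1$ solves $X=L_1^\top XL_1+Y$, with the symmetric matrix
$$Y=L_2^\top P_2L_2-L_1^\top P_2L_1+K_2^\top RK_2-K_1^\top RK_1 .$$
Since $\sum_k(L_1^\top)^kL_1^k\preceq P_1$, we obtain $\|X\|\le\kappa\|Y\|\le C(c_0|g|+\epsilon)$.

Subtracting the two optimality conditions (1) gives
$$g\,\zeta_u\,b^\top P_2L_2=-R(K_2-K_1)-B_1^\top(P_2L_2-P_1L_1).$$
Therefore $|g|\,\|\zeta_u\|/\kappa\le C(c_0|g|+\epsilon)$, with $C$ independent of $c_0$. Finally, $1=\|\zeta\|\le c_0+(1+\sqrt\kappa)\|\zeta_u\|$. For small enough $c_0$, the term $c_0|g|$ can thus be absorbed into the left side. ∎

**The posterior.** By Markov's inequality, the unconditioned Gaussian prior gives $\mathcal C$ probability at least $1/2$. It therefore suffices to bound probabilities under that prior, intersected with $\{\Theta_\star\in\mathcal C\}$, at the cost of a factor of two.

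The learner's rules do not depend on $\Theta_\star$. Hence, given $\mathcal F_\sigma$ for a bounded stopping time $\sigma$, the rows of $\Theta_\star$ are independent Gaussians with precision matrix
$$V_\sigma=\lambda_0I+\sum_{t<\sigma}z_tz_t^\top .$$
For an $\mathcal F_\sigma$-measurable unit vector $\zeta$, it follows that
$$\Theta_\star\zeta\ \text{ given }\ \big(\mathcal F_\sigma,\ \Theta_\star(I-\zeta\zeta^\top)\big)\ \text{ is Gaussian with covariance }\ \frac{I}{\zeta^\top V_\sigma\zeta}. \tag{9}$$

**Unvisited directions.** While the controller $(K,G)$ is in use, $z_t$ lies in the subspace
$$\mathcal Z(K,G)=\{(x,Kx+G\eta):x\in\mathbb R^{d_x},\ \eta\in\mathbb R^q\}.$$
Its dimension is at most $d_x+q$, and $(\nu-1)(d_x+q)<d$. Any $\nu-1$ such subspaces therefore have a common unit normal, which can be chosen measurably by Gram–Schmidt orthogonalization.

### D. Proof of Proposition IV.1

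We may assume that the claimed bound is below one. For large $C$, this makes $F_1/S$ as small as needed and gives $F_2\le T$.

*Step 1: candidate directions.* Let $\sigma_1=S$, and let $\sigma_2,\sigma_3,\dots$ be the successive updates after $S$, each capped at $T$. Let $(K^j,G^j)$ be the controller in use at time $\sigma_j$. For each pair $1\le i\le j\le\nu$, choose an $\mathcal F_{\sigma_j}$-measurable unit vector $\zeta^{ij}$ as follows.

- If $i<j$, take it orthogonal to $\mathcal Z(K^l,G^l)$ for all $i\le l<j$.
- If $i=j$, take it orthogonal to the graph of $K^i$.

In both cases,
$$\zeta^{ij}_x+(K^i)^\top\zeta^{ij}_u=0,\qquad (\zeta^{ij})^\top z_t=0\ \text{ for }\sigma_i\le t<\sigma_j. \tag{10}$$

*Step 2: two accurate gains.* Apply Lemma A.1 at the horizons $4\nu S$ and $2T$. Apply Lemma A.2 at $\sigma_1,\dots,\sigma_\nu$, once with $n=S$ and once with $n=n':=\lceil T/(2\nu)\rceil$. The exceptional events have total probability at most
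$$C\left(\frac{d^3S}{F_1^2}+\frac{d^2T}{F_2^2}+\frac dS\right).$$
Work outside them, on the event in the proposition.

On that event, $\sigma_{\nu+1}=T$. Hence some $j\le\nu$ satisfies
$$\sigma_{j+1}-\sigma_j\ge(T-S)/\nu>n'>S.$$
Let $i\le j$ be the first index with $\sigma_{i+1}-\sigma_i>S$. Then $\sigma_i\le\nu S$, so $\sigma_i+S\le2\nu S$. The two lemmas give
$$\|K^i-K_\star\|^2\le\frac{CF_1}S,\qquad\|K^j-K_\star\|^2\le\epsilon^2:=\frac{C\nu F_2}T. \tag{11}$$

*Step 3: little information about $\zeta=\zeta^{ij}$.* By (10),
$$\zeta^\top z_t=\zeta_u^\top\big(v_t+(K_\star-K^i)x_t\big),$$
and this vanishes for $\sigma_i\le t<\sigma_j$. Lemma A.1 and (11) yield
$$\zeta^\top V_{\sigma_j}\zeta\le\lambda_0+2\sum_{t<\sigma_i}\|v_t\|^2+2\|K^i-K_\star\|^2\sum_{t<\sigma_i}\|x_t\|^2\le Cd^2F_1 .$$
Also, $\|\zeta_x+K_\star^\top\zeta_u\|\le\|K^i-K_\star\|\le c_0$, because $F_1/S$ is small.

We have shown that, for some pair $i\le j\le\nu$, the following event occurs, with $\zeta=\zeta^{ij}$:
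$$\mathcal E_{ij}=\big\{\Theta_\star\in\mathcal C,\ \ \zeta^\top V_{\sigma_j}\zeta\le Cd^2F_1,\ \ \|\zeta_x+K_\star^\top\zeta_u\|\le c_0,\ \ \|K^j-K_\star\|\le\epsilon\big\}.$$

*Step 4: each $\mathcal E_{ij}$ is unlikely.* Fix a deterministic pair $(i,j)$. Condition on $\mathcal F_{\sigma_j}$ and on the component of $\Theta_\star$ orthogonal to $b\zeta^\top$. By (9), the remaining coordinate $b^\top\Theta_\star\zeta$ has density at most $(\zeta^\top V_{\sigma_j}\zeta)^{1/2}$.

Any two values of this coordinate that are compatible with $\mathcal E_{ij}$ give optimal gains within $2\epsilon$ of each other. By Lemma A.3, the two values differ by at most $C\epsilon$. Hence
$$\mathbb P[\mathcal E_{ij}]\le C\epsilon\,d\sqrt{F_1}\le Cd^{3/2}\sqrt{F_1F_2/T}.$$
A union bound over at most $d^2$ pairs, together with Step 2, completes the proof. ∎

### E. Proof of Theorem IV.1 and of (5)

Countably many regular balls cover the stabilizable pairs with $A\ne0$, and these pairs have full Lebesgue measure. On each ball, $\pi$ is equivalent to Lebesgue measure. By Fubini's theorem, it suffices to prove the claim for $\Theta_\star\sim\pi$ on one regular ball.

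Take the $p$-grid with $p=6$ and $t_{k+1}\ge4\nu t_k$, and put $\ell_k=\log\log t_k$. For large $k$, apply Proposition IV.1 with
$$S=t_k,\qquad T=t_{k+1},\qquad F_1=\ell_kf(t_k),\qquad F_2=\ell_kf(t_{k+1}),$$
and let $\mathcal B_k$ be the event in that proposition. By (4), $F_1F_2/T\le\ell_k^{-4}$. The other three terms in the bound are $O(\ell_k^{-2})$. Since $t_k\ge4^{k-1}$, we obtain $\mathbb P[\mathcal B_k]=O(1/\log^2k)$.

It follows that $\sum_k\mathbf 1_{\mathcal B_k}/k$ has finite expectation and so converges almost surely. By Kronecker's lemma, almost surely only $o(n)$ of the events $\mathcal B_k$ with $k\le n$ occur.

If $\mathcal R_T=O(f(T))$, the two regret conditions in $\mathcal B_k$ hold for all large $k$, because $\ell_k\to\infty$. All but $o(n)$ of the first $n$ windows $(t_k,t_{k+1})$ then contain at least $\nu$ updates. Lemma III.2 gives the theorem.

For (5), choose a regular ball inside $\mathcal C_0$. For large $k$, each of the two regret conditions fails with probability at most $\delta$. The $k$th window therefore contains at least $\nu$ updates with probability at least $1-2\delta-\mathbb P[\mathcal B_k]$. Summing over the windows proves (5). ∎

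### F. Proof of Theorem IV.2

Each cycle has $\nu$ updates, so Lemma III.2 gives $M_T\sim\nu N_f(T)$.

By (8) and the strong law of large numbers, almost surely $\sum_{t<T}\|z_t\|^2\le CT$ for all large $T$, with a deterministic $C$. Apply (7) with $\gamma_t=P_\star\Theta_\star z_t$, $s=C2^j$ and $y=2\log j$, and use the Borel–Cantelli lemma. This controls the part of $\sum\xi_t$ that is linear in $w_t$. The law of the iterated logarithm controls the remaining part. Together,
$$\sum_{t<T}\xi_t\le O(\sqrt{T\log\log T})=o(f(T)).$$

Next, apply Lemma III.1 with $y=2\log k$ to the experiments in cycles $k-1$ and $k$. The failure probabilities are summable. Almost surely, for all large $k$,
$$\|K(\hat\Theta_k)-K_\star\|^2\le\frac{C\log k}{f(t_k)},$$
and the experiment in cycle $k$ contributes at most $Cn_k$ to $\sum\|v_t\|^2$.

Consider a large $k$ with $t_k<T$, and put $T_k=\min\{T,t_{k+1}\}$. Before its experiment, cycle $k$ contributes to $\sum_{t<T}\|v_t\|^2$ at most
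$$\frac{CT_k\log k}{f(t_k)}\le Cf(T_k)\,\frac{t_{k+1}}{f(t_{k+1})}\,\frac{\log k}{f(t_k)}\le Cf(T_k)\frac{\log k}{\log\log t_k}\le Cf(T_k).$$
Here we used the monotonicity of $t/f(t)$, Lemma III.2 and $t_k\ge4^{k-1}$. If the experiment starts before $T$, then $T_k\ge t_{k+1}/2$, so it also contributes at most $Cn_k\le Cf(T_k)$.

Since $f(t_{k+1})\ge2f(t_k)$, these contributions sum to $O(f(T))$. The finitely many earlier cycles add a finite amount. Identity (6) completes the proof. ∎

### G. Proof of Theorem IV.3

For Part 2, perform one experiment of size $n=\lceil\sqrt T\rceil$ around $K(\hat\Theta_0)$, and then apply $K(\hat\Theta)$ until time $T$. This uses $\nu+1$ controllers. We have $\mathbb E\sum_{t<T}\|z_t\|^2\le CT$ and $\mathbb E(\sum_{t<T}\xi_t)^2\le CT$. Lemma III.1, Markov's inequality and (6) give
$$\mathcal R_T\le C_\delta(n+T/n+\sqrt T)$$
with probability at least $1-\delta$, for all large $T$.

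Part 1 relies on the following local counterpart of the informativity result for LQR in [14].

**Lemma A.4.** Let $\Theta=[A\ B]$ be controllable with $A\ne0$, and let $\zeta\ne0$. The set of $y\in\mathbb R^{d_x}$ for which $\Theta_y=\Theta+y\zeta^\top$ is stabilizable and $K(\Theta_y)=K(\Theta)$ has Lebesgue measure zero.

*Proof.* Suppose that the set has positive measure. Write $K=K(\Theta)$, $L=L(\Theta)$ and $\phi=\zeta_x+K^\top\zeta_u$. Under the gain $K$, the system $\Theta_y$ has closed loop $L_y=L+y\phi^\top$ and input matrix $B_y=B+y\zeta_u^\top$.

On the open set $\mathcal Y=\{y:L_y\text{ is Schur}\}$, let $P_y$ solve the Lyapunov equation in (1). The function $RK+B_y^\top P_yL_y$ is rational in $y$ and vanishes on a set of positive measure. It therefore vanishes on all of $\mathcal Y$, so $K(\Theta_y)=K$ throughout $\mathcal Y$.

If $\phi=0$, then $\zeta_u\ne0$, and $L_y$ and $P_y$ do not depend on $y$. Thus $\zeta_uy^\top P_0L=0$ for all $y$. This gives $L=0$ and hence $A=0$, a contradiction.

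Now let $\phi\ne0$, and take $y$ on the boundary of $\mathcal Y$. The system $\Theta_y$ is not stabilizable: otherwise continuity would give $K(\Theta_y)=K$, making $L_y$ Schur. By the Hautus test, there are $z$ with $|z|=1$ and $\psi\ne0$ such that
$$\psi^*L_y=z\psi^*,\qquad \psi^*B_y=0 .$$
Since $L$ is Schur, $\psi^*y\ne0$, and we normalize $\psi^*y=1$. Then $\psi^*=\phi^\top(zI-L)^{-1}$, and therefore
$$\gamma(z):=\phi^\top(zI-L)^{-1}B=-\zeta_u^\top. \tag{12}$$

Let $r\ge1$ be the dimension of the observable part of $(\phi^\top,L)$. By pole placement, $y$ assigns the $r$ observable eigenvalues of $L_y$ arbitrarily, subject to conjugate symmetry. The other eigenvalues stay inside the unit disc. Since the assigned polynomial is an affine surjective function of $y$, each placement below gives a boundary point of $\mathcal Y$.

- If $r\ge2$, place the eigenvalues at $z,\bar z,0,\dots,0$, for any nonreal $z$ on the unit circle. Then (12) holds at infinitely many points. The rational function $\gamma$ is thus constant, and it is strictly proper, so $\gamma\equiv0$.
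- If $r=1$, then $\phi^\top L=\mu\phi^\top$ for some $\mu\in(-1,1)$, and $\gamma(z)=\phi^\top B/(z-\mu)$. Placing the eigenvalue at $1$ and at $-1$ gives $\gamma(1)=\gamma(-1)$. Again $\gamma\equiv0$.

In both cases $\phi^\top L^kB=0$ for all $k$, which contradicts controllability. ∎

*Proof of Part 1.* Choose a regular ball $\mathcal C\subseteq\mathcal C_0$ whose elements are all controllable and have $A\ne0$. Define
$$\omega(\epsilon)=\sup\ \operatorname{Leb}\big\{y:\ \Theta'+y\zeta^\top\in\mathcal C,\ \ \|K(\Theta'+y\zeta^\top)-K\|\le\epsilon\big\},$$
where the supremum is over unit vectors $\zeta$, matrices $\Theta'$ with $\Theta'\zeta=0$, and gains $K$.

We claim that $\omega(\epsilon)\to0$ as $\epsilon\to0$. Otherwise, there is a sequence of such sets with $\epsilon\to0$ and measures bounded away from zero. These sets lie in a common bounded region. By compactness, we may assume that their parameters converge to some $(\zeta,\Theta',K)$. By the reverse Fatou lemma, the limit superior of the sets has positive measure. Each of its points satisfies $\Theta'+y\zeta^\top\in\mathcal C$ and $K(\Theta'+y\zeta^\top)=K$. This contradicts Lemma A.4, applied at any one of these points.

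Now draw $\Theta_\star\sim\pi$, and fix $c\in(0,1)$. Let $\sigma_j=\min\{\tau_{j-1},T\}$ for $j\le\nu$, and let $K^j$ be the gain in use at time $\sigma_j$. Choose an $\mathcal F_{\sigma_j}$-measurable unit vector $\zeta^j$ orthogonal to the subspaces of the preceding $j-1$ controllers. Then $(\zeta^j)^\top V_{\sigma_j}\zeta^j=\lambda_0$. Under the unconditioned Gaussian prior, (9) gives
$$\mathbb P\big[\Theta_\star\in\mathcal C,\ \|K^j-K_\star\|\le\epsilon\big]\le\lambda_0^{d_x/2}\,\omega(\epsilon).$$

For large $T$, one of the $\nu$ controllers runs for more than $\lfloor T/(4\nu)\rfloor$ steps before time $T/2$. By Lemmas A.1 and A.2, outside an event of probability $C/(c^2T)$, the inequality $\mathcal R_T\le cT$ forces its gain to lie within $C\sqrt c$ of $K_\star$. Here $C$ does not depend on $c$, $T$ or the learner. Under $\pi$, therefore,
$$\mathbb P[\mathcal R_T\le cT]\le2\nu\lambda_0^{d_x/2}\,\omega(C\sqrt c)+\frac{C}{c^2T}.$$
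Choose $c$ small and then $T_0$ large, so that the right side is at most $\delta$. Some $\Theta_\star\in\mathcal C$ then satisfies the claim. ∎

### H. Proof of Corollary V.1

On $\mathcal C_0$ we have $0.4\le A\le0.6$, $\|B\|\le1.1$ and $1\le P\le1/(1-0.36)$. Moreover,
$$PL=\frac{PA}{1+\|B\|^2P}\ge\frac{0.4}{2.21}>\frac16 .$$
Thus $\mathcal C_0$ is $6$-regular in every dimension, and $\nu=d$.

Put $T'=2^{d-1}S$. The doubling condition allows at most $d-1$ updates in $(S,T')$. Apply Proposition IV.1 to this window, with
$$\Lambda=d^{-5}2^{d/4},\qquad F_1=\Lambda\sqrt{4dS},\qquad F_2=\Lambda\sqrt{2T'} .$$
Its hypotheses hold for large $d$. We have $\sqrt{F_1F_2/T'}=2d^{-19/4}$. The other three terms are exponentially small in $d$, uniformly in $S\ge2^d$.

For large $d$, the bound in the proposition is therefore at most $1/2$. Hence one of the events $\{\mathcal R_{4dS}>F_1\}$ and $\{\mathcal R_{2^dS}>F_2\}$ has probability at least $1/4$ under $\pi$. The same then holds for some fixed $\Theta_\star\in\mathcal C_0$. ∎
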